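# A Short Proof of the Regret Bounds for Prediction-aware Learning in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction-aware learning, the players of a time-varying game must forecast a hidden state of nature before they move. Capitaine, Boursier, Moulines, Jordan and Durmus (2025) proposed the POMWU algorithm for this problem, and derived its guarantees from a contextual Regret bounded by Variation in Utilities (RVU) inequality. We give a short, self-contained proof of this inequality, with better constants. It consists of one telescoping identity, Pinsker's inequality and a count of the mispredicted rounds. Their bounds on individual regret, social welfare and adversarial regret follow in stronger forms. In particular, a player pays at most $2$ for each of its own mispredictions, whatever the learning rate. We also obtain their rate of convergence to correlated equilibrium, after a correction of the learning rate that we show to be necessary.

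## 1. Introduction.

Optimistic algorithms learn faster against each other than against an adversary. In static games this is explained by the RVU inequality of Syrgkanis et al. (2015), which builds on Rakhlin and Sridharan (2013). Capitaine et al. (2025) extended this theory to games whose costs depend on a state that is revealed only after play. Their algorithm, POMWU, keeps one optimistic Multiplicative Weight Update (OMWU) learner per state and follows the learner of the predicted state. Their central result is a contextual RVU inequality (their Proposition 5), from which they deduce bounds on individual, total and adversarial regret (their Propositions 6–8).

Their proof carries the prediction errors through the whole regret analysis. It recasts POMWU as mirror descent with an auxiliary sequence, splits the instantaneous regret into three terms, and arrives at four sums, each of which is then corrected for mispredictions. One correction uses $\mathrm{KL}(p,q)\le\ln K$ on the simplex over $K$ actions, which holds for uniform $q$ but not in general. A second recasting, as follow-the-regularized-leader, gives stability. This leads to the following question:

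> Can the prediction errors be kept out of the regret analysis, and simply be counted at the end?

**Contributions.** We show that they can.

- First, we reprove the contextual RVU inequality (Proposition 1). We analyze the strategy held by the learner of the *true* state, whether or not it is played. Its regret satisfies an exact identity in which predictions do not appear, and it differs from the played strategy only on mispredicted rounds. The complete argument is Lemma 1 and the first proof of Appendix C. Its only outside ingredient is Pinsker's inequality.
- Second, we deduce the three regret bounds, explicit constants included (Propositions 2, 4 and 5). The individual bound no longer requires a long horizon or a shared predictor. In the total regret of $J$ players, the price of a misprediction drops from order $J\ln K$ to $4$. The same method handles swap regret (Proposition 3).

**Additional related works.** Contextual games with observed states are due to Sessa et al. (2021). The ingredients of our proof have precedents, and our contribution is to assemble them into a short analysis of POMWU at full strength.

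Comparing played strategies with prescribed ones is the method of Tsuchiya et al. (2025, Proposition 5 and Lemma 7) for corrupted learning dynamics. In their language, a misprediction is a corruption of size at most $2$. Xia et al. (2026, Section 4.1) also use one learner per context, and point out that a wrong prediction has a local cost and does not contaminate the other learners. We claim no priority for this observation, and our detailed comparison is with Capitaine et al. only.

Lemma 1 is an entropic form of the single-sequence analysis of optimistic algorithms (Joulani et al., 2017; Orabona, 2019, Section 7.12), and it yields the static constants of Syrgkanis et al. (2015, Proposition 7). The passage from an RVU inequality to total and individual regret follows Theorems 4 and 11 of the latter paper. For swap regret we borrow the use of the Markov chain tree theorem from Chen and Peng (2020). Faster rates are known for OMWU in static self-play (Daskalakis et al., 2021; Ha, 2026), and we do not pursue them.

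**Organization.** Section 2 recalls the model. Section 3 states the results and compares them with the original ones. All remaining proofs are in the appendices.

**Example 1.** The price of $2$ per misprediction cannot be lowered. Let the state $z$ alternate between $1$ and $-1$, let a player have two actions with costs $z$ and $-z$, and let this player always predict $-z$. At round $t$, POMWU with learning rate $\eta$ follows a learner trained on $\lfloor t/2\rfloor$ rounds of the opposite state. It therefore gives the better action a probability of at most $e^{-2\eta\lfloor t/2\rfloor}$. After $T$ rounds and $T$ mispredictions, the regret is $2T-O_\eta(1)$, although costs are constant within each state.

## 2. Model.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex on $[K]$, and $v[k]$ for the $k$-th coordinate of $v$. Exponentials and products of vectors are coordinatewise. For distributions on a finite set, $\mathrm{KL}(p,q)=\sum_k p[k]\ln(p[k]/q[k])$. Pinsker's inequality (Cover and Thomas, 2006) states that $\mathrm{KL}(p,q)\ge\frac12\|p-q\|_1^2$. Constants in $O(\cdot)$ do not depend on the parameters of the game.

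**Setting.** The model is that of Capitaine et al. (2025). There are $J\ge2$ agents with $K\ge2$ actions each. In state $z\in\mathcal Z\subset\mathbb R^d$, the profile $\mathbf a\in[K]^J$ costs $\langle\phi^j(\mathbf a),z\rangle$ to agent $j$.

**H1.** *For all $j$, $\mathbf a$ and $z$, $|\langle\phi^j(\mathbf a),z\rangle|\le1$.*

**H2.** *The set $\mathcal Z$ has $m<\infty$ elements.*

At round $t\in[T]$, agent $j$ receives a prediction $\hat Z^j_t\in\mathcal Z$ of the state $Z_t$ and plays $w^j_t\in\Delta_K$. Let $\mathbf w_t$ be the product of these strategies and $\mathbf w^{-j}_t$ the law of the opponents' actions. The agent then observes $Z_t$ and the $d\times K$ matrix $\Phi^j_t$ whose $k$-th column is $\mathbb E_{\mathbf w_t^{-j}}[\phi^j(k,\mathbf a^{-j})]$. Its cost is $\langle\ell^j_t,w^j_t\rangle$, where
$$\ell^j_t=(\Phi^j_t)^\top Z_t\in[-1,1]^K .$$
States and predictions are arbitrary, and all our bounds hold for every realization. Mispredictions are counted by
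$$L^j_T=\#\{t:\hat Z^j_t\ne Z_t\},\qquad L_T=\sum_jL^j_T,\qquad \overline L_T=\max_jL^j_T .$$

**Regrets.** Let $\mathscr T^z=\{t:Z_t=z\}$ and $n_z=|\mathscr T^z|$. The contextual external and swap regrets are
$$\mathfrak R^j_T=\sum_z\max_{u\in\Delta_K}\sum_{t\in\mathscr T^z}\langle\ell^j_t,w^j_t-u\rangle,$$
$$\overline{\mathfrak R}^j_T=\sum_z\max_{\varrho:[K]\to[K]}\sum_{t\in\mathscr T^z}\sum_kw^j_t[k]\big(\ell^j_t[k]-\ell^j_t[\varrho(k)]\big).$$
Swaps act on actions, as in the next definition.

**Equilibrium.** A map $\nu$ from states to distributions on $[K]^J$ is an *$\varepsilon$-contextual correlated equilibrium* if, for all $j$ and all $\varrho:[K]\times\mathcal Z\to[K]$,
$$\frac1T\sum_t\mathbb E_{\mathbf a\sim\nu(Z_t)}\big\langle\phi^j(\mathbf a)-\phi^j(\varrho(a^j,Z_t),\mathbf a^{-j}),\,Z_t\big\rangle\le\varepsilon. \tag{1}$$
It is an *$\varepsilon$-contextual coarse correlated equilibrium* if (1) holds for the maps $\varrho$ that depend on the state alone.

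Let $\hat\nu_T(z)=n_z^{-1}\sum_{t\in\mathscr T^z}\mathbf w_t$, with any value if $n_z=0$. For $\nu=\hat\nu_T$, linearity lets us replace $\nu(Z_t)$ by $\mathbf w_t$ in (1). Hence $\hat\nu_T$ is a coarse correlated equilibrium with $\varepsilon=\max_j\mathfrak R^j_T/T$, and a correlated equilibrium with $\varepsilon=\max_j\overline{\mathfrak R}^j_T/T$.

**Social welfare.** Let $C(\mathbf a,z)=\sum_j\langle\phi^j(\mathbf a),z\rangle$, $C_t=\mathbb E_{\mathbf w_t}[C(\mathbf a,Z_t)]$, and $C^\star=\min_{\pi:\mathcal Z\to[K]^J}T^{-1}\sum_tC(\pi(Z_t),Z_t)$. The welfare guarantee uses the smoothness condition of Roughgarden (2015) in each state.

**H3.** *There are $\delta>0$ and $\mu\in(0,1)$ such that $\sum_j\langle\phi^j(a^j_\star,\mathbf a^{-j}),z\rangle\le\delta\,C(\mathbf a_\star,z)+\mu\,C(\mathbf a,z)$ for all $\mathbf a,\mathbf a_\star,z$.*

Compare each agent with its own coordinate of an optimal $\pi$. Under H3 this gives $\sum_tC_t\le\sum_j\mathfrak R^j_T+\delta TC^\star+\mu\sum_tC_t$. With $\gamma=\delta/(1-\mu)$, it follows that
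$$\frac1T\sum_tC_t\le\gamma C^\star+\frac1{(1-\mu)T}\sum_j\mathfrak R^j_T. \tag{2}$$

## 3. Prediction-aware learning.

**Algorithm.** We study POMWU without modification.

> **Algorithm 1** (POMWU for agent $j$, learning rate $\eta>0$; Capitaine et al., 2025).
> For every $z$, let $\rho_z$ be uniform and $\Psi_z=0$. At each round $t$:
> 1. With $\hat z=\hat Z^j_t$, play $w^j_t\propto\rho_{\hat z}\exp(-\eta\Psi_{\hat z}^\top\hat z)$.
> 2. Observe $Z_t$ and $\Phi^j_t$. Set $\Psi_{Z_t}\leftarrow\Phi^j_t$ and $\rho_{Z_t}\leftarrow\rho_{Z_t}\exp(-\eta\ell^j_t)$.

Define the *informed strategy* $x^j_t$ as the output of step 1 with $\hat z=Z_t$, computed from the feedback actually received before round $t$. Then
$$w^j_t=x^j_t\quad\text{whenever}\quad\hat Z^j_t=Z_t. \tag{3}$$
Step 2 does not involve the prediction. Along each $\mathscr T^z$, the informed strategies are therefore an uninterrupted run of OMWU.

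**RVU analysis.** For a sequence $(y_t)$, let $y_{z,i}$ be its value at the $i$-th round of $\mathscr T^z$. In line with the initialization, the term of index $i=0$ is zero for costs and uniform for strategies. Set
$$V^j=\sum_z\sum_{i=1}^{n_z}\|\ell^j_{z,i}-\ell^j_{z,i-1}\|_\infty^2,\qquad P(y)=\sum_z\sum_{i=1}^{n_z}\|y_{z,i}-y_{z,i-1}\|_1^2 .$$

**Proposition 1.** *Assume H1 and H2. If agent $j$ runs Algorithm 1 with $\eta>0$, then against arbitrary opponents,*
$$\mathfrak R^j_T\le\frac{m\ln K}\eta+2L^j_T+\min\Big\{\frac\eta2V^j,\ \eta V^j-\frac{P(x^j)}{4\eta}\Big\}. \tag{4}$$
*In terms of the played strategies,*
$$\mathfrak R^j_T\le\frac{\frac94L^j_T+m\ln K}\eta+\eta\big(V^j+4L^j_T\big)-\frac{P(w^j)}{4\eta}. \tag{5}$$

Proposition 5 of Capitaine et al. is (5) with $5+\ln K$ in place of $\frac94$ and $\frac1{16\eta}$ in place of $\frac1{4\eta}$. It therefore follows from (5), for every learning rate.

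**Equilibrium.** Informed strategies move by at most $3\eta$ between two visits to a state. This gives the individual bound.

**Proposition 2.** *Assume H1 and H2. If all agents run Algorithm 1 with $\eta>0$, then for every $j$,*
$$\mathfrak R^j_T\le\frac{m\ln K}\eta+9(J-1)^2T\eta^3+2L^j_T+4\eta\sum_{j'\ne j}L^{j'}_T. \tag{6}$$
*For $\eta^\star=\Theta\big(J^{-1/2}T^{-1/4}[(\overline L_T+m)\ln K]^{1/4}\big)$ and every $T\ge1$, this gives*
$$\mathfrak R^j_T=O\big([(\overline L_T+m)\ln K]^{3/4}T^{1/4}J^{1/2}\big).$$

Since $2\le\frac1{4\eta}+4\eta$, the right side of (6) is at most
$$\frac{(5+\ln K)\overline L_T+m\ln K}\eta+\eta\big[(J-1)^2(9T\eta^2+4\overline L_T)+4\overline L_T\big],$$
which is the bound in Proposition 6 of Capitaine et al. They obtain the rate assuming either $T=\Omega(J^2\overline L_T)$ or a common predictor (their Proposition 9). Neither is needed here.

The agents can also do without knowing $\overline L_T$. If $T\ge J^2m\ln K$, the choice $\eta=(m\ln K/(J^2T))^{1/4}$ satisfies $\eta J\le1$, and (6) gives
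$$\mathfrak R^j_T\le10\,(m\ln K)^{3/4}T^{1/4}J^{1/2}+6\overline L_T .$$

**Corollary 1.** *Assume H1 and H2. If all agents run Algorithm 1 with $\eta^\star$, then $\hat\nu_T$ is an $\varepsilon$-contextual coarse correlated equilibrium with $\varepsilon=O\big([(\overline L_T+m)\ln K]^{3/4}T^{-3/4}J^{1/2}\big)$.*

For correlated equilibria, Capitaine et al. combine POMWU with the reduction of Blum and Mansour (2007).

> **Algorithm 2.** Agent $j$ keeps $K$ copies of Algorithm 1. At each round $t$:
> 1. Query every copy with $\hat Z^j_t$, and let $Q$ have their outputs as columns. Play the unique $w^j_t\in\Delta_K$ with $Qw^j_t=w^j_t$.
> 2. Give copy $k$ the feedback $(Z_t,\ w^j_t[k]\,\Phi^j_t)$.

**Proposition 3.** *Assume H1 and H2. If all agents run Algorithm 2 with $\eta>0$, then for every $j$,*
$$\overline{\mathfrak R}^j_T\le\frac{mK\ln K}\eta+18J^2T\eta^3+\frac\eta2\min(m,T)+2L^j_T+4\eta L_T. \tag{7}$$
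*For $\eta=K^{1/4}\eta^\star$, the policy $\hat\nu_T$ is an $\varepsilon$-contextual correlated equilibrium with*
$$\varepsilon=O\big([(\overline L_T+m)K\ln K]^{3/4}T^{-3/4}J^{1/2}\big).$$

**Remark 1.** Corollary 2 of Capitaine et al. states this rate for $\eta^\star$ itself. For that learning rate, (7) gives the factor $K$ in place of $K^{3/4}$, and the factor $K^{3/4}$ is false. A counterexample closes Appendix C.

**Social welfare.** When (4) is summed over agents, the negative terms absorb the movement of the informed strategies.

**Proposition 4.** *Assume H1 and H2. If all agents run Algorithm 1 with $\eta=(4(J-1))^{-1}$, then*
$$\sum_j\mathfrak R^j_T\le4J^2m\ln K+4L_T .$$

For the same learning rate, Proposition 7 of Capitaine et al. has the same first term, and the coefficient $4J(5+\ln K)+(J-1)^{-1}$ in front of $L_T$. Substituting in (2) gives the welfare guarantee.

**Corollary 2.** *If H3 also holds in Proposition 4, then*
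$$\frac1T\sum_tC_t\le\gamma C^\star+\frac{4(J^2m\ln K+L_T)}{(1-\mu)T}.$$

**Robustness.** The last bound makes no assumption on the opponents, who may correlate their actions.

**Proposition 5.** *Assume H1 and H2. If agent $j$ runs Algorithm 1 with $\eta>0$, then for any sequence $(\mathbf w^{-j}_t)$,*
$$\mathfrak R^j_T\le\frac{m\ln K}\eta+2\eta T+2L^j_T .$$
*For $\eta=\Theta\big(\sqrt{(L^j_T+m)\ln K/(L^j_T+T)}\big)$, this is $O\big(\sqrt{(L^j_T+m)(L^j_T+T)\ln K}\big)$.*

The second statement is Proposition 8 of Capitaine et al. The choice $\eta=\sqrt{m\ln K/(2T)}$, which ignores $L^j_T$, gives the sharper bound $\sqrt{8mT\ln K}+2L^j_T$.

## 4. Conclusion

In POMWU, the prediction selects the learner that plays, while the true state selects the learner that is updated. Following the second learner reduces the contextual RVU inequality to an identity and a count. By Example 1, the resulting price of an agent's own errors is optimal for this algorithm. We have not determined the best dependence on the errors of the other agents.

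## A. Notations

Given $\ell_1,\dots,\ell_n\in\mathbb R^K$ with $n\ge1$, and $\ell_0=0$, we write
$$S_i=\ell_1+\dots+\ell_i,\qquad d_i=\ell_i-\ell_{i-1}.$$
The *OMWU iterates* of this sequence are the distributions
$$x_i\propto\exp\big(-\eta(S_{i-1}+\ell_{i-1})\big)=\exp\big(-\eta(S_i-d_i)\big),\qquad i\in[n].$$
In particular $x_1$ is uniform, so $\mathrm{KL}(u,x_1)\le\ln K$ for all $u\in\Delta_K$. States that never occur contribute nothing to the regrets, and we ignore them.

## B. Technical lemmas.

**Lemma 1.** *Let $x_1,\dots,x_n$ be the OMWU iterates of $\ell_1,\dots,\ell_n$. Let $u\in\Delta_K$ and put $x_{n+1}=u$. Then*
$$\sum_{i=1}^n\langle\ell_i,x_i-u\rangle=\frac{\mathrm{KL}(u,x_1)}\eta+\sum_{i=1}^nr_i,\qquad r_i=\langle d_i,x_i-x_{i+1}\rangle-\frac{\mathrm{KL}(x_{i+1},x_i)}\eta .$$
*Moreover,*
$$r_i\le\frac\eta2\|d_i\|_\infty^2\qquad\text{and}\qquad r_i\le\eta\|d_i\|_\infty^2-\frac{\|x_{i+1}-x_i\|_1^2}{4\eta}. \tag{8}$$

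*Proof.* For $v\in\Delta_K$, let $F_i(v)=\langle S_i,v\rangle+\eta^{-1}\mathrm{KL}(v,x_1)$. Since $x_i\propto\exp(-\eta(S_i-d_i))$, the function $F_i$ differs by a constant from $v\mapsto\langle d_i,v\rangle+\eta^{-1}\mathrm{KL}(v,x_i)$. Hence
$$r_i=F_i(x_i)-F_i(x_{i+1})=\langle\ell_i,x_i\rangle+F_{i-1}(x_i)-F_i(x_{i+1}).$$
As $F_0(x_1)=0$, summing gives $\sum_ir_i=\sum_i\langle\ell_i,x_i\rangle-F_n(u)$, which is the identity.

With $a=\|d_i\|_\infty$ and $b=\|x_{i+1}-x_i\|_1$, Pinsker's inequality gives $r_i\le ab-b^2/(2\eta)$. Then (8) follows from $ab\le\eta a^2/2+b^2/(2\eta)$ and $ab\le\eta a^2+b^2/(4\eta)$. ∎

The next lemma is used only for Propositions 2 and 3.

**Lemma 2.** *If $p\propto e^f$ and $q\propto e^g$ are distributions on a finite set, then $\|p-q\|_1\le\|f-g\|_\infty$.*

*Proof.* By Pinsker's inequality,
$$\|p-q\|_1^2\le\mathrm{KL}(p,q)+\mathrm{KL}(q,p)=\langle p-q,f-g\rangle\le\|p-q\|_1\|f-g\|_\infty.\qquad∎$$

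## C. Proofs.

**Proof of Proposition 1.** Just before the $i$-th visit to $z$, Algorithm 1 holds $\rho_z\propto\exp(-\eta\sum_{s<i}\ell^j_{z,s})$ and $\Psi_z^\top z=\ell^j_{z,i-1}$. Thus $(x^j_{z,i})_i$ are the OMWU iterates of $(\ell^j_{z,i})_i$.

Apply Lemma 1 in each state with the best comparator $u_z$, drop the nonpositive term in $\|u_z-x^j_{z,n_z}\|_1^2$, and sum over $z$:
$$\sum_t\langle\ell^j_t,x^j_t-u_{Z_t}\rangle\le\frac{m\ln K}\eta+\min\Big\{\frac\eta2V^j,\ \eta V^j-\frac{P(x^j)}{4\eta}\Big\}.$$
By (3), $\langle\ell^j_t,w^j_t-x^j_t\rangle$ vanishes outside the $L^j_T$ mispredicted rounds, and it never exceeds $2$. This proves (4).

Each round enters at most two terms of $P$, and each term lies in $[0,4]$. Hence $P(w^j)\le P(x^j)+8L^j_T$. Inserting this in (4) and using $2\le\frac1{4\eta}+4\eta$ gives (5). ∎

The same count controls the variation of the costs in self-play. Let $V^j_+$ be the part of $V^j$ with $i\ge2$, so that $V^j\le V^j_++\min(m,T)$.

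**Lemma 3.** *If all agents run Algorithm 1, then*
$$V^j_+\le\sum_{j'\ne j}\big[(J-1)P(x^{j'})+8L^{j'}_T\big].$$

*Proof.* Changing the opponents' strategies one at a time and using H1, we get
$$\|\ell^j_t-\ell^j_{t'}\|_\infty\le\sum_{j'\ne j}\|w^{j'}_t-w^{j'}_{t'}\|_1. \tag{9}$$
Let $t',t$ be consecutive visits to a state. If no opponent errs at $t'$ or $t$, then (3), (9) and Cauchy–Schwarz give
$$\|\ell^j_t-\ell^j_{t'}\|_\infty^2\le(J-1)\sum_{j'\ne j}\|x^{j'}_t-x^{j'}_{t'}\|_1^2 .$$
There are at most $2\sum_{j'\ne j}L^{j'}_T$ other pairs of consecutive visits, and each contributes at most $4$. ∎

**Proof of Proposition 4.** Sum the second bound in (4) over $j$ and apply Lemma 3:
$$\sum_j\mathfrak R^j_T\le Jm\Big(\frac{\ln K}\eta+\eta\Big)+\big(2+8\eta(J-1)\big)L_T+\Big(\eta(J-1)^2-\frac1{4\eta}\Big)\sum_jP(x^j).$$
For $\eta=(4(J-1))^{-1}$, the last coefficient is negative and that of $L_T$ equals $4$. The first term is at most $4J^2m\ln K$, because $\eta\le4\ln K$. ∎

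**Proof of Proposition 2.** The exponents of consecutive OMWU iterates differ by $\eta(2\ell_i-\ell_{i-1})$. By Lemma 2, informed strategies therefore move by at most $3\eta$ between visits, and $P(x^{j'})\le9T\eta^2$ for all $j'$. The first bound in (4) and Lemma 3 give
$$\mathfrak R^j_T\le\frac{m\ln K}\eta+\frac92(J-1)^2T\eta^3+2L^j_T+4\eta\sum_{j'\ne j}L^{j'}_T+\frac\eta2\min(m,T). \tag{10}$$

For the rate, let $A\ge(\overline L_T+m)\ln2$ and $\eta=\Theta\big((A/(J^2T))^{1/4}\big)$. Both $\overline L_T$ and $\min(m,T)$ are at most $\min(2A,T)$, hence at most $(2A)^{3/4}T^{1/4}$ and at most $(2AT)^{1/2}$. Therefore
$$\frac A\eta+J^2T\eta^3+\overline L_T+\eta J\overline L_T+\eta\min(m,T)=O\big(A^{3/4}T^{1/4}J^{1/2}\big). \tag{11}$$
With $A=(\overline L_T+m)\ln K$, the stated rate follows from (10).

The last term of (10) comes from the first visit to each state. Using Lemma 4 below in place of Lemma 1 replaces it by $\frac92T\eta^3\le\frac92(J-1)^2T\eta^3$, which gives (6). ∎

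The only purpose of the following lemma is to match the explicit constants of the original statement. No rate depends on it.

**Lemma 4.** *In Lemma 1, suppose that $\|\ell_i\|_\infty\le1$ for all $i$. Then*
$$\sum_{i=1}^n\langle\ell_i,x_i-u\rangle\le\frac{\ln K}\eta+\frac92n\eta^3+\frac\eta2\sum_{i=2}^n\|d_i\|_\infty^2 .$$

*Proof.* If $3n\eta\le1$, the left side is at most $2n\le2/(3\eta)\le(\ln K)/\eta$. Assume now that $3n\eta>1$. By Lemma 1, it suffices to show $r_1\le\frac92n\eta^3$. For $n=1$ this follows from $r_1\le\eta/2$ and $9\eta^2>1$.

For $n\ge2$, let $p_s\propto e^{-s\ell_1}$, so that $x_1=p_0$ and $x_2=p_{2\eta}$. Let $h(s)\le1$ be the variance of $\ell_1$ under $p_s$. The derivatives in $s$ of $\langle\ell_1,p_s\rangle$ and $\mathrm{KL}(p_s,p_0)$ are $-h(s)$ and $s\,h(s)$. Also $-h'$ is the third central moment, so $|h'|\le2h\le2$. Since $\eta-s$ has integral zero on $[0,2\eta]$,
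$$r_1=\frac1\eta\int_0^{2\eta}(\eta-s)\big(h(s)-h(\eta)\big)\,ds\le\frac2\eta\int_0^{2\eta}(\eta-s)^2\,ds=\frac43\eta^2\le4n\eta^3.\qquad∎$$

**Proof of Proposition 5.** Insert $V^j\le4T$ in the first bound of (4). For the rate, substitute $\eta$ and use $L^j_T\le\sqrt{(L^j_T+m)(L^j_T+T)}$. ∎

**Proof of Proposition 3.** We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989), in the following form. Consider a Markov chain on $[K]$ with positive transition probabilities. Draw a rooted spanning tree, with edges directed towards the root, with probability proportional to the product of the transition probabilities of its edges. Then the law of the root is the unique stationary distribution.

Fix $j$ and $z$ and drop them from the notation. Let $g_{k,i}=w_i[k]\,\ell_i$, and let $(q_{k,i})_i$ be the OMWU iterates of $(g_{k,i})_i$. Let $Q_i$ have columns $q_{1,i},\dots,q_{K,i}$, and define the informed strategy $x_i\in\Delta_K$ by $Q_ix_i=x_i$. Property (3) still holds. For any $\varrho:[K]\to[K]$, with $e_k$ the basis vectors,
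$$\sum_{i,k}w_i[k]\big(\ell_i[k]-\ell_i[\varrho(k)]\big)=\sum_i\langle\ell_i,w_i-Q_iw_i\rangle+\sum_k\sum_i\langle g_{k,i},q_{k,i}-e_{\varrho(k)}\rangle .$$
The terms of the first sum on the right are at most $2$, and vanish on correctly predicted rounds. By Lemma 1, the second sum is at most
$$\frac{K\ln K}\eta+\frac\eta2\sum_iD_i^2,\qquad D_i=\sum_k\|g_{k,i}-g_{k,i-1}\|_\infty .$$
We have $D_1\le1$ and $D_i\le2$. For $i\ge2$, (9) also gives
$$D_i\le\|w_i-w_{i-1}\|_1+\|\ell_i-\ell_{i-1}\|_\infty\le\sum_{j'\in[J]}\|w^{j'}_i-w^{j'}_{i-1}\|_1 .$$

From visit $i$ to visit $i+1$, the logarithm of each entry of $q_{k,i}$ changes by at most $2\eta\|2g_{k,i}-g_{k,i-1}\|_\infty$. These bounds sum over $k$ to at most $6\eta$. A tree has at most one edge leaving each $k$, so the logarithm of its weight changes by at most $6\eta$. Apply Lemma 2 on the set of rooted trees and pass to the law of the root. This gives $\|x_{i+1}-x_i\|_1\le6\eta$ for every agent.

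Thus $D_i\le6J\eta$ when $i\ge2$ and no agent errs at visits $i-1$ and $i$. Over all states, there are at most $2L_T$ other terms with $i\ge2$, and at most $\min(m,T)$ terms with $i=1$. The sum of all the $D_i^2$ is therefore at most $36J^2T\eta^2+8L_T+\min(m,T)$, which proves (7). The rate follows from (11) with $A=(\overline L_T+m)K\ln K$. ∎

**Proof of Remark 1.** The upper bound for $\eta^\star$ follows from (7) and (11) with $A=(\overline L_T+m)\ln K$.

For the counterexample, take $m=1$, $J=2$ and $K\ge4$, and give each agent the constant cost vector $\ell=(0,1,\dots,1)$. There are no mispredictions. We claim that all coordinates of $w_t$ are at most $2/K$ for $t\le K/(3\eta)$. If this holds before round $t$, then $q_{k,t}\propto e^{-\eta a_k\ell}$ for some $0\le a_k\le2t/K$. Every entry of $Q_t$ is then at most $e^{2/3}/K\le2/K$, and so is every coordinate of $w_t=Q_tw_t$. The claim follows by induction.

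Deviating to action $1$ thus gains at least $\frac12$ in each of these rounds, and never loses. For $\eta^\star=\Theta\big((\ln K/T)^{1/4}\big)$ and $T$ large, (1) can hold for $\hat\nu_T$ only if
$$\varepsilon\ge\frac1{2T}\Big\lfloor\frac K{3\eta^\star}\Big\rfloor=\Omega\big(K(\ln K)^{-1/4}T^{-3/4}\big).$$
The ratio of this bound to $(K\ln K)^{3/4}T^{-3/4}$ is of order $K^{1/4}/\ln K$, which is unbounded. ∎
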